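\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\lab}{\mathrm{lab}}

\title{The price of separating concept shift\\ from label shift online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note is about the efficiency of the conformal martingales that Vovk proposed
  for testing concept shift and label shift separately.
  We find their best growth rate after a changepoint,
  over all conformity measures and all betting martingales.
  For concept shift the rate is determined by the vertical average of the ROC curves of the classes.
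  Unless these curves coincide, every product of the two martingales falls short of the Kullback--Leibler rate,
  which ordinary conformal martingales attain.
  The worst-case relative efficiency is exactly $1+(1/q-1)\ln(1-q)$,
  where $q$ is the post-change probability of the rarest class.
  With ten equiprobable classes, detection can take 19 times longer.
  A small change in the betting protocol removes the loss.
  For dependent observations the loss can be total,
  and we determine, up to polynomial factors, the exponential amount of evidence
  that can be hidden from both martingales for all conformity measures at once.
\end{abstract}

\section{Introduction}

Suppose labelled observations $(X,Y)$ arrive one by one and we monitor whether they remain IID.
They may stop being so because the distribution of $Y$ changes (label shift)
or because the distribution of $X$ given $Y$ changes (concept shift).
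Vovk \cite{concept} constructs a stream of conformal p-values for each kind of shift
and proves that the two streams are independent under exchangeability.
Gambling against each stream separately and multiplying the two capitals
therefore gives an exchangeability martingale,
which is said to decompose perfectly.
On the USPS dataset such a product did far better than the best conformal martingale known before.

One might hope that this decomposition is free.
The Kullback--Leibler divergence is the sum of a label term and a concept term,
and it is natural to expect each factor to collect its own term.
We will see that the label factor does, but the concept factor usually cannot,
however it is designed.
Theorem~\ref{thm:rate} gives its exact optimal power and growth rate,
and Theorem~\ref{thm:efficiency} gives the sharp worst-case loss.
Proposition~\ref{prop:repair} shows that it is enough to let the gambler against concept shift
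see the current label p-value.
Theorem~\ref{thm:blind} treats dependent observations.
These results are stated in Section~\ref{sec:theory}, illustrated in Section~\ref{sec:examples},
and proved in the appendices.

Earlier work on efficiency concerns ordinary conformal martingales.
Vovk \cite[Section~6]{randomness} shows that they are efficient for binary observations.
Likelihood-ratio conformity scores are studied in \cite{cusum,localization},
and Bhattacharyya and Ramdas \cite{optimal} prove that conformal change detectors
attain the first-order optimal delay, governed by the Kullback--Leibler divergence.
Our results show that this optimality does not survive the decomposition.
The best betting martingale for a fixed conformity measure is found in \cite{kelly},
where optimizing over the conformity measure as well is posed as an open problem.
Theorem~\ref{thm:rate} carries out this joint optimization, asymptotically and for changepoint alternatives,
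for the martingales of \cite{concept}.
Hallberg Szabadv\'ary \cite{blindness,blindspots} constructs shifts invisible to a given conformity function.
Such shifts become visible when the function is changed,
whereas our bounds hold for all conformity measures,
including those that are retrained at each step.
I am not aware of any earlier upper bound on the growth of label-conditional conformal martingales
that holds for all conformity measures and improves on the Kullback--Leibler rate.

The main proof uses compression of sets, a standard device in combinatorics \cite{shifting}.
Lemma~\ref{lem:compression} is a relative of the composition theorem for trade-off functions \cite{gdp}.
What we need in addition is that one compressed set serves all label sequences simultaneously.
The proof of Theorem~\ref{thm:blind} combines soft covering \cite{wyner,cuff}
with the bets on individual sequences used in \cite[Section~6]{randomness}.

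\section{Theory}
\label{sec:theory}

I follow the terminology of \cite{concept}; see \cite{book} for background.
Observations $z=(x,y)$ belong to $\mathbf Z=\mathbf X\times\mathbf Y$,
where $\mathbf X$ is a measurable space and $\mathbf Y$ is finite.
Consider measurable rules that turn each finite sequence $(z_1,\dots,z_n)$
into real scores $(\alpha_1,\dots,\alpha_n)$.
Such a rule is
\begin{itemize}
\item a \emph{label-conditional conformity measure} if it commutes with the permutations
  that preserve the sequence $(y_1,\dots,y_n)$;
\item a \emph{conformity measure} if it commutes with all permutations;
\item a \emph{label conformity measure} if it is a conformity measure
  and $\alpha_i=\alpha_j$ whenever $y_i=y_j$.
\end{itemize}
Let $Z_n=(X_n,Y_n)$ be random observations,
and let $\tau_n,\tau'_n$ be uniform on $[0,1]$, independent of each other and of the observations.
With the scores computed from $Z_1,\dots,Z_n$ and with $i$ ranging over $1,\dots,n$, define the p-values
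\begin{align}
  U_n&:=\frac{|\{i:Y_i=Y_n,\ \alpha_i<\alpha_n\}|+\tau_n|\{i:Y_i=Y_n,\ \alpha_i=\alpha_n\}|}{|\{i:Y_i=Y_n\}|},
  \label{eq:U}\\
  V_n&:=\frac{|\{i:\alpha_i<\alpha_n\}|+\tau'_n|\{i:\alpha_i=\alpha_n\}|}{n}.
  \label{eq:V}
\end{align}
Formula \eqref{eq:U} uses a label-conditional conformity measure,
and \eqref{eq:V} uses a conformity measure, which may be a different one.

A \emph{betting martingale} is a nonnegative measurable function $F$ of finite sequences in $[0,1]$
that equals $1$ on the empty sequence and satisfies
\[
  \int_0^1F(u_1,\dots,u_{n-1},u)\dd u=F(u_1,\dots,u_{n-1}).
\]
Every probability density on $[0,1]^N$ is the value at time $N$ of a betting martingale.
The process $F(U_1,\dots,U_n)$ is a \emph{label-conditional conformal martingale},
called \emph{simple} if its scores come from a conformity measure.
The process $F(V_1,\dots,V_n)$ is a \emph{conformal martingale},
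and a \emph{label conformal martingale} if its scores come from a label conformity measure.
By a \emph{decomposable martingale} I mean the product of a simple label-conditional conformal martingale
and a label conformal martingale.
For such a pair, $U_1,V_1,U_2,V_2,\dots$ are independent and uniform under exchangeability,
so the product is indeed a martingale \cite[Theorem~2 and Corollary~3]{concept}.

Our first alternative is a changepoint.
Under $\Prob_\nu$ the observations are independent,
the first $\nu$ have distribution $P$, and the rest have distribution $Q$.
The label probabilities $p_y$ and $q_y$ under $P$ and $Q$ are assumed positive,
and $P^y$ and $Q^y$ are the distributions of the object given the label $y$.
We assume that $Q\ll P$ and
\begin{equation}\label{eq:moment}
  \int(\mathrm dQ/\mathrm dP)^{1+\lambda}\dd P<\infty\quad\text{for some }\lambda>0.
\end{equation}

The \emph{ROC curve} of the change in class $y$ is
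\[
  R_y(u):=\sup\left\{\int\psi\dd Q^y:\ 0\le\psi\le1,\ \int\psi\dd P^y\le u\right\},\qquad u\in[0,1].
\]
Notice that $R_y(u)\ge u$.
By the Neyman--Pearson lemma, $R_y(u)=\int_0^uf_y$,
where $f_y$ is the nonincreasing function on $(0,1)$ whose distribution under the Lebesgue measure
is that of $\mathrm dQ^y/\mathrm dP^y$ under $P^y$.
Define $R_\lab$ and $f_\lab$ in the same way from the label distributions $(p_y)$ and $(q_y)$.
The Kullback--Leibler divergence $D:=\int\ln(\mathrm dQ/\mathrm dP)\dd Q$ equals $D_\con+D_\lab$, where
\[
  D_\con:=\sum_yq_y\int_0^1f_y\ln f_y,
  \qquad
  D_\lab:=\sum_yq_y\ln\frac{q_y}{p_y}=\int_0^1f_\lab\ln f_\lab.
\]
The curve $\sum_yq_yR_y$ is a \emph{vertical average} of ROC curves, in the language of \cite{roc}.
Its derivative $f$ gives the quantity that will take the place of $D_\con$:
\begin{equation}\label{eq:gamma}
  f:=\sum_yq_yf_y,\qquad\gamma:=\int_0^1f\ln f.
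\end{equation}
For a density $g$ on $[0,1]$, let
\[
  \beta_m(g,\alpha):=\sup\left\{\int_{[0,1]^m}\psi(u)\prod_{i=1}^mg(u_i)\dd u:\
  0\le\psi\le1,\ \int_{[0,1]^m}\psi\le\alpha\right\}
\]
be the best power of a level $\alpha$ test of uniformity against $g$ from $m$ observations.

Let us say that a class of processes has \emph{optimal rate} $\rho$ if,
for every $\epsilon>0$ and whenever $\nu,m\to\infty$ with $m=o(\nu)$,
\[
  \sup_S\Prob_\nu\Bigl(\max_{n\le\nu+m}S_n\ge e^{(\rho+\epsilon)m}\Bigr)\to0,
  \qquad
  \sup_S\Prob_\nu\bigl(S_{\nu+m}\ge e^{(\rho-\epsilon)m}\bigr)\to1.
\]
The suprema are over the class, so $S$ may be tailored to $P$, $Q$, $\nu$, and $m$.
If $\rho>0$, this says that the shortest achievable delay in reaching a level $c$
is asymptotic to $(\ln c)/\rho$, when $c\to\infty$ and $\ln c=o(\nu)$.

\begin{theorem}\label{thm:rate}
  \textup{(a)} For fixed $m\ge1$ and $c>1$,
  \[
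    \lim_{\nu\to\infty}\sup_S\Prob_\nu\Bigl(\max_{n\le\nu+m}S_n\ge c\Bigr)=\beta_m(f,1/c),
  \]
  whether $S$ ranges over all label-conditional conformal martingales or only the simple ones.

  \textup{(b)} The optimal rates are as follows.
  \begin{center}
    \begin{tabular}{ll}
      label-conditional conformal martingales (all, or simple) & $\gamma$\\
      label conformal martingales & $D_\lab$\\
      decomposable martingales & $\gamma+D_\lab$\\
      conformal martingales & $D_\con+D_\lab$
    \end{tabular}
  \end{center}
\end{theorem}

The last row is the known benchmark (cf.\ \cite{cusum,optimal}).
No exchangeability martingale can beat it.
Indeed, under $P^\infty$ such a martingale reaches $e^{(D+\epsilon)m}$ with probability at most $e^{-(D+\epsilon)m}$,
while the likelihood ratio at time $\nu+m$ is below $e^{(D+\epsilon/2)m}$
with $\Prob_\nu$-probability tending to $1$.

The substance of Theorem~\ref{thm:rate} is in the upper bounds.
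A label-conditional conformity measure may look at the whole label sequence
and try to signal it to the gambler through the p-values.
A label conformity measure may look at the objects and try to pick up the concept shift
missed by the other factor.
According to the theorem, neither improves the rate.

\begin{remark}
  Knowing $\nu$ is not important for attaining these rates.
  The martingales in the proof start betting after time $\nu$.
  Averaging over the starting times $j\ge0$ with weights $1/((j+1)(j+2))$
  reduces the logarithm of each factor by at most $2\ln(\nu+2)$,
  which is negligible when $\ln\nu=o(m)$.
\end{remark}

Next we compare $\gamma$ with $D_\con$. Set
\[
  \kappa(q):=1+\frac{1-q}{q}\ln(1-q)=\frac q2+\frac{q^2}6+\frac{q^3}{12}+\cdots,\qquad 0<q<1.
\]

\begin{theorem}\label{thm:efficiency}
  Let $|\mathbf Y|\ge2$ and $q:=\min_yq_y$. Then
  \[
    \kappa(q)D_\con\le\gamma\le D_\con,
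    \qquad\text{and so}\qquad
    \kappa(q)D\le\gamma+D_\lab\le D.
  \]
  The upper bounds are equalities if and only if all the curves $R_y$ coincide.
  For every label distribution $(q_y)$ the constant $\kappa(q)$ is the best possible in both lower bounds,
  even with binary objects and no label shift.
\end{theorem}

The proof identifies $D_\con-\gamma$ as the mutual information
between the label and the ideal p-value for concept shift.
This suggests a remedy, since $V_n$ can be made to reveal the label.
Call the observations \emph{label-conditional exchangeable} if, for each $n$,
the distribution of $X_1,\dots,X_n$ given $Y_1,\dots,Y_n$ is invariant under the label-preserving permutations.

\begin{proposition}\label{prop:repair}
  For every $\epsilon>0$ there are a conformity measure for \eqref{eq:U},
  a label conformity measure for \eqref{eq:V},
  and densities $g(\cdot\mid v)$ and $h$ on $[0,1]$ such that
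  \[
    S_n:=\prod_{\nu<i\le n}g(U_i\mid V_i),\qquad S'_n:=\prod_{\nu<i\le n}h(V_i)
  \]
  have the following properties.
  \begin{itemize}
  \item $S$ is a martingale under label-conditional exchangeability,
    $S'$ is a martingale whenever the labels are exchangeable,
    and $SS'$ is a martingale under exchangeability.
  \item If $\nu,m\to\infty$ and $m=o(\nu)$, then with $\Prob_\nu$-probability tending to $1$,
    $S_{\nu+m}\ge e^{(D_\con-\epsilon)m}$ and $S'_{\nu+m}\ge e^{(D_\lab-\epsilon)m}$.
  \end{itemize}
\end{proposition}

These two factors need not be independent,
but each is still a valid test for its own kind of shift.

For a changepoint, decomposable martingales keep at least the fraction $\kappa(q)$ of the rate.
Our last result shows that there is no such guarantee for dependent observations.

\begin{theorem}\label{thm:blind}
  Let $\mathbf X$ be finite, $a:=\min(|\mathbf X|,|\mathbf Y|)\ge2$, and $d:=|\mathbf Z|$.

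  \textup{(a)} For every $N\ge4d^2$ divisible by $d$
  there is a distribution on $\mathbf Z^N$ under which
  \begin{itemize}
  \item some conformal martingale satisfies $S_N\ge a^N(N+1)^{-2d-4}$ with probability one;
  \item for every label-conditional conformity measure and every label conformity measure,
    each of $(U_1,\dots,U_N)$ and $(V_1,\dots,V_N)$ is within $1/N$ of the uniform distribution on $[0,1]^N$
    in total variation.
  \end{itemize}

  \textup{(b)} Let $N\ge1$, and let $E:\mathbf Z^N\to[0,\infty)$ have expectation at most $1$
  under every IID distribution.
  There is a decomposable martingale that always satisfies
  $S_N\ge E(Z_1,\dots,Z_N)\,a^{-N}(N+1)^{-2d}$.
\end{theorem}

Under the distribution in (a), every decomposable martingale reaches a level $c$ by time $N$
with probability at most $2/\sqrt c+2/N$, by Ville's inequality for each factor.
Part (b) applies to the final value of any exchangeability martingale, averaged over its randomization.
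So, up to polynomial factors, $a^N$ is the largest amount of evidence
that can be hidden from all decomposable martingales.

\section{Examples}
\label{sec:examples}

Consider ten equiprobable digits and no label shift.
Before the change half of the sevens are written with a crossbar, and after it none are.
Nothing else changes.
Then $D=0.1\ln2\approx0.0693$.
The density $f$ equals $1.1$ on $(0,1/2)$ and $0.9$ on $(1/2,1)$, so
\[
  \gamma=\tfrac12(1.1\ln1.1+0.9\ln0.9)\approx0.0050.
\]
The first-order delay in reaching $10^{10}$ is about $330$ observations
for the best conformal martingale and for the product in Proposition~\ref{prop:repair}.
It is about $4600$ for the best decomposable martingale.

This is not far from the worst case for ten equiprobable classes,
where the ratio of delays approaches $1/\kappa(0.1)\approx19.3$.
For $K$ equiprobable classes the worst ratio is asymptotic to $2K$.
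For two it is $1/(1-\ln2)\approx3.26$, and for two unbalanced classes it is unbounded.

Large losses do not need special distributions.
If only class $y$ changes and there is no label shift, then $f-1=q_y(f_y-1)$.
Since $(1+t)\ln(1+t)-t\sim t^2/2$ as $t\to0$,
the relative efficiency $\gamma/D$ tends to $q_y$ whenever $\mathrm dQ^y/\mathrm dP^y$ tends to $1$ uniformly.

Finally, let both objects and labels be binary.
Theorem~\ref{thm:blind} gives data on which a conformal martingale is certain to reach $2^N/(N+1)^{12}$,
although neither stream of p-values shows any noticeable trace of a shift.

\section{Conclusion}

Betting separately against concept shift and label shift has a cost that no conformity measure can avoid.
After a changepoint the cost vanishes only when all classes change with the same ROC curve.
Since concept shift may well affect just a few classes,
it is advisable to let the bet against the concept p-value depend on the label p-value.

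We assumed the moment condition \eqref{eq:moment}
and a delay that is short compared with the time before the change.
It would be interesting to remove both assumptions.

\begin{thebibliography}{99}
\bibitem{optimal} S.~Bhattacharyya and A.~Ramdas.
  Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.
\bibitem{cover} T.~M. Cover and J.~A. Thomas.
  \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{cuff} P.~Cuff. Soft covering with high probability.
  In \emph{IEEE International Symposium on Information Theory}, 2016.
\bibitem{localization} S.~Dandapanthula and A.~Ramdas.
  Offline changepoint localization using a matrix of conformal p-values. arXiv:2505.00292, 2025.
\bibitem{gdp} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy.
  \emph{Journal of the Royal Statistical Society B}, 84:3--37, 2022.
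\bibitem{roc} T.~Fawcett. An introduction to ROC analysis.
  \emph{Pattern Recognition Letters}, 27:861--874, 2006.
\bibitem{shifting} P.~Frankl. The shifting technique in extremal set theory.
  In \emph{Surveys in Combinatorics}. Cambridge University Press, 1987.
\bibitem{blindness} J.~Hallberg Szabadv\'ary.
  Conformal blindness: a note on $A$-cryptic change-points. arXiv:2601.01147, 2026.
\bibitem{blindspots} J.~Hallberg Szabadv\'ary.
  Information-geometric blind spots of conformal test martingales. arXiv:2610.23131, 2026.
\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences.
  In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem{concept} V.~Vovk. Testing for concept shift online. arXiv:2012.14246, 2020.
\bibitem{randomness} V.~Vovk. Testing randomness online. \emph{Statistical Science}, 36:595--611, 2021.
\bibitem{kelly} V.~Vovk. An optimality property of the Bayes--Kelly algorithm. arXiv:2402.03035, 2024.
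\bibitem{book} V.~Vovk, A.~Gammerman, and G.~Shafer.
  \emph{Algorithmic Learning in a Random World}. Springer, second edition, 2022.
\bibitem{cusum} V.~Vovk, I.~Nouretdinov, and A.~Gammerman.
  Validity and efficiency of the conformal CUSUM procedure.
  In \emph{Conformal and Probabilistic Prediction with Applications}, 2025.
\bibitem{wyner} A.~D. Wyner. The common information of two dependent random variables.
  \emph{IEEE Transactions on Information Theory}, 21:163--179, 1975.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Informally, we read the data backwards.
At each step a conformity measure can only decide where in $[0,1]$ to put each observation of the current class.
It can thus rearrange the density $f_y$ or smooth it,
in a way that may depend on the later observations and on the labels.
A compression argument shows that it is best to use the decreasing arrangement every time.

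We write $|B|$ for the Lebesgue measure of a Borel set $B$.
For $B\subseteq[0,1]^N$ set $B_0:=B$ and
\[
  B_n:=\bigl\{u:\ u_n<|\{t:(u_1,\dots,u_{n-1},t,u_{n+1},\dots,u_N)\in B_{n-1}\}|\bigr\}.
\]
By Fubini's theorem, $B^*:=B_N$ is Borel and $|B^*|=|B|$.

\begin{lemma}\label{lem:compression}
  Let $\GGG_N\subseteq\dots\subseteq\GGG_0$ be $\sigma$-algebras,
  let $U_n\in[0,1]$ and $W_n\ge0$ be any $\GGG_{n-1}$-measurable random variables,
  and let $g_n\ge0$ be nonrandom integrable functions on $[0,1]$, $n=1,\dots,N$.
  Suppose
  \begin{equation}\label{eq:step}
    \Expect\bigl(W_n1_{U_n\in A}\mid\GGG_n\bigr)\le\int_0^{|A|}g_n
  \end{equation}
  for each $n$ and each random set $A\subseteq[0,1]$ whose graph is $\GGG_n\otimes\textup{Borel}$-measurable.
  Then, for every Borel $B\subseteq[0,1]^N$,
  \[
    \Expect\Bigl(1_B(U_1,\dots,U_N)\prod_nW_n\Bigr)\le\int_{B^*}\prod_ng_n(u_n)\dd u.
  \]
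\end{lemma}

\begin{proof}
  The two sides are $I_0$ and $I_N$, where
  \[
    I_n:=\int_{[0,1]^n}\Expect\Bigl(1_{B_n}(u_1,\dots,u_n,U_{n+1},\dots,U_N)\prod_{i>n}W_i\Bigr)
    \prod_{i\le n}g_i(u_i)\dd u.
  \]
  Fix $u_1,\dots,u_{n-1}$ and apply \eqref{eq:step} to
  \[
    A:=\{t:(u_1,\dots,u_{n-1},t,U_{n+1},\dots,U_N)\in B_{n-1}\}.
  \]
  The right-hand side of \eqref{eq:step} is then
  $\int_0^11_{B_n}(u_1,\dots,u_n,U_{n+1},\dots,U_N)g_n(u_n)\dd u_n$.
  Multiply by the $\GGG_n$-measurable variable $\prod_{i>n}W_i$, take expectations,
  and integrate against $\prod_{i<n}g_i(u_i)$.
  This gives $I_{n-1}\le I_n$.
\end{proof}

We will apply the lemma in two \emph{permutation models},
as in the usual proofs of validity \cite{book,concept}.
Fix $z_1,\dots,z_N$ and set $Z_i:=z_{\pi(i)}$ for a random permutation $\pi$.
For the p-values \eqref{eq:U}, take $\pi$ uniform among the label-preserving permutations
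and set $\GGG_n:=\sigma(\pi(i),\tau_i:i>n)$.
Given $\GGG_n$, the set $\pi(\{1,\dots,n\})$ is known.
By equivariance, so is the score that each of its elements receives at step $n$.
The index $\pi(n)$ is conditionally uniform on
\[
  J:=\{j\in\pi(\{1,\dots,n\}):y_j=y_n\}.
\]
Hence $U_n$ is $\GGG_{n-1}$-measurable and is uniform given $\GGG_n$.
In particular, $U_1,\dots,U_N$ are independent and uniform.
For the p-values \eqref{eq:V} the same holds with $\pi$ uniform among all permutations,
$\tau'_i$ in place of $\tau_i$, and $J:=\pi(\{1,\dots,n\})$.
In both models, drawing $(z_1,\dots,z_N)$ from $P^N$ makes $(Z_1,\dots,Z_N)$ distributed as $P^N$.

\begin{lemma}\label{lem:power}
  Let $\delta\in(0,1)$, $1\le m=o(\nu)$, and $N:=\nu+m$.
  There are numbers $\eta_\nu\to0$ such that, for every label-conditional conformity measure and every Borel $B$,
  \[
    \Prob_\nu\bigl((U_1,\dots,U_N)\in B\bigr)\le e^{4\delta m}\beta_m(f,|B|)+\delta+\eta_\nu.
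  \]
  The same holds for $(V_1,\dots,V_N)$ and every label conformity measure, with $f_\lab$ in place of $f$.
\end{lemma}

\begin{proof}
  \emph{Change of measure.}
  Let $\ell(x,y):=(\mathrm dQ^y/\mathrm dP^y)(x)$.
  Choose $C>0$ with $\int\ln^+(\ell/C)\dd Q\le\delta^2$ and set
  $r:=\min(\delta\lfloor\ell/\delta\rfloor+\delta,C)$.
  The function $r$ is positive, takes finitely many values,
  and satisfies $r\le\ell+\delta$ and $\ln^+(\ell/r)=\ln^+(\ell/C)$.
  By Markov's inequality, with $\Prob_\nu$-probability at least $1-\delta$,
  \[
    \prod_{\nu<n\le N}\ell(Z_n)\le e^{\delta m}\prod_{\nu<n\le N}r(Z_n).
  \]
  Let $n_y$ be the number of labels $y$ among the first $n$ observations,
  let $n_{y,s}$ be the number of those observations that have label $y$ and $r=s$,
  and put $p_{s\mid y}:=P^y\{x:r(x,y)=s\}$.
  Let $T_n$ be the event that
  \[
    n_y\le(1+\delta)p_yn\quad\text{and}\quad n_{y,s}\le(1+\delta)p_{s\mid y}n_y
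    \quad\text{for all $y$ and $s$}.
  \]
  Pairs with $p_{s\mid y}=0$ almost surely do not occur, since $Q\ll P$.
  So the law of large numbers and $m=o(\nu)$ give
  $\eta_\nu:=1-\Prob_\nu(\bigcap_{\nu<n\le N}T_n)\to0$.

  Set $W_n:=r(Z_n)1_{T_n}$ and $\Lambda_n:=q_{Y_n}/p_{Y_n}$ for $n>\nu$,
  and $W_n:=\Lambda_n:=1$ for $n\le\nu$.
  The likelihood ratio of the first $N$ observations with respect to $P^N$ is $\prod_{n>\nu}\Lambda_n\ell(Z_n)$.
  Writing $\Expect_0$ for expectation under $P^N$, we obtain
  \begin{equation}\label{eq:change}
    \Prob_\nu(U\in B)\le\delta+\eta_\nu+e^{\delta m}\Expect_0\Bigl(1_B(U)\prod_n\Lambda_nW_n\Bigr),
  \end{equation}
  where $U:=(U_1,\dots,U_N)$, and likewise for $V$.

  \emph{The p-values $U_n$.}
  Work in the first permutation model, where the $\Lambda_n$ are constants and $T_n\in\GGG_n$.
  For $n\le\nu$, condition \eqref{eq:step} holds with $g_n=1$.
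  Let $n>\nu$ and $y:=y_n$, and suppose $T_n$ occurs (otherwise $W_n=0$).
  For $j\in J$ let $\phi_j$ be the probability of $U_n\in A$ given $\GGG_n$ and $\pi(n)=j$.
  The average of the $n_y$ numbers $\phi_j$ is $|A|$.
  Define, with $0/0:=0$,
  \[
    \psi(x):=\frac{\sum_{j\in J:\,r(z_j)=s}\phi_j}{(1+\delta)p_{s\mid y}n_y},\qquad\text{where }s=r(x,y).
  \]
  Then $0\le\psi\le1$ and $\int\psi\dd P^y=|A|/(1+\delta)$.
  The left-hand side of \eqref{eq:step} is
  \begin{align*}
    \frac1{n_y}\sum_{j\in J}r(z_j)\phi_j
    &=(1+\delta)\int r(x,y)\psi(x)P^y(\mathrm dx)\\
    &\le(1+\delta)\int\psi\dd Q^y+\delta|A|\le(1+2\delta)R_y(|A|).
  \end{align*}
  Lemma~\ref{lem:compression} with $g_n=(1+2\delta)f_{y_n}$ for $n>\nu$ now gives
  \[
    \Expect\Bigl(1_B(U)\prod_n\Lambda_nW_n\Bigr)
    \le e^{2\delta m}\int_{B^*}\prod_{n>\nu}\frac{q_{y_n}}{p_{y_n}}f_{y_n}(u_n)\dd u.
  \]
  The set $B^*$ does not depend on $z_1,\dots,z_N$.
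  Averaging over $(z_1,\dots,z_N)\sim P^N$ therefore turns the right-hand side into
  $e^{2\delta m}\int_{B^*}\prod_{n>\nu}f(u_n)\dd u$.
  Integrating out $u_1,\dots,u_\nu$ shows that this is at most $e^{2\delta m}\beta_m(f,|B|)$.
  It remains to use \eqref{eq:change}.

  \emph{The p-values $V_n$.}
  Work in the second permutation model with the weights $\Lambda_nW_n$.
  Now $\phi_j$ depends only on the label of $z_j$, say $\phi_j=\phi(y_j)$,
  and $\sum_yn_y\phi(y)/n=|A|$.
  Let $n>\nu$.
  On $T_n$, the function $\psi(y):=n_y\phi(y)/((1+\delta)p_yn)$ takes values in $[0,1]$
  and satisfies $\sum_yp_y\psi(y)\le|A|$.
  Also on $T_n$, the sum of $r(z_j)$ over the $j\in J$ with label $y$ is at most
  $(1+\delta)n_y\sum_ssp_{s\mid y}\le(1+\delta)^2n_y$. Hence
  \[
    \Expect\bigl(\Lambda_nW_n1_{V_n\in A}\mid\GGG_n\bigr)
    \le(1+\delta)^3\sum_yq_y\psi(y)\le e^{3\delta}R_\lab(|A|).
  \]
  Apply Lemma~\ref{lem:compression} with $g_n=e^{3\delta}f_\lab$ for $n>\nu$ and $g_n=1$ for $n\le\nu$,
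  and then \eqref{eq:change}.
\end{proof}

\paragraph{Upper bounds.}
For any betting martingale $F$, Ville's inequality says that
$B:=\{u:\max_{n\le N}F(u_1,\dots,u_n)\ge c\}$ has $|B|\le1/c$.
For fixed $m$, letting $\nu\to\infty$ and then $\delta\to0$ in Lemma~\ref{lem:power}
gives the upper bound in (a).

For (b) take $c=e^{(\gamma+\epsilon)m}$.
By \eqref{eq:moment}, $\lambda^{-1}\ln\int f^{1+\lambda}\to\gamma$ as $\lambda\downarrow0$.
Fix $\lambda>0$ for which this expression is at most $\gamma+\epsilon/2$.
H\"older's inequality gives
\[
  \beta_m(f,1/c)\le c^{-\lambda/(1+\lambda)}\Bigl(\int f^{1+\lambda}\Bigr)^{m/(1+\lambda)}
  \le\exp\Bigl(-\frac{\lambda\epsilon m}{2(1+\lambda)}\Bigr).
\]
For every sufficiently small $\delta$, the bound in Lemma~\ref{lem:power} is then at most $\delta+o(1)$,
uniformly over the martingales.
This proves the upper bound in the first row.
The second row is the same with $f_\lab$.
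The third follows because the maximum of a product is at most the product of the maxima.

\paragraph{Attainment.}
Number the labels $1,2,\dots$ so that $q_y/p_y$ is nonincreasing.
Use the conformity measure $\alpha_i:=-\ell(z_i)$ in \eqref{eq:U}
and the label conformity measure $\alpha_i:=y_i$ in \eqref{eq:V}.
Define the ideal p-values
\begin{align*}
  \tilde U_n&:=P^{Y_n}\{x:\ell(x,Y_n)>\ell(Z_n)\}+\tau_nP^{Y_n}\{x:\ell(x,Y_n)=\ell(Z_n)\},\\
  \tilde V_n&:=\sum_{y<Y_n}p_y+\tau'_np_{Y_n}.
\end{align*}
For $n>\nu$ the triples $(Y_n,\tilde U_n,\tilde V_n)$ are IID.
Given $Y_n=y$, the event $\tilde U_n\le u$ is the Neyman--Pearson test of size $u$,
so $\tilde U_n$ has conditional density $f_y$ and unconditional density $f$.
Similarly, $\tilde V_n$ has density $f_\lab$.
The Glivenko--Cantelli theorem for the first $\nu$ observations and $m=o(\nu)$ give
\begin{equation}\label{eq:close}
  \max_{\nu<n\le N}\bigl(|U_n-\tilde U_n|+|V_n-\tilde V_n|\bigr)\to0\quad\text{in probability}.
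\end{equation}

The Lebesgue measure has no atoms, so $\beta_m(f,1/c)$ is attained by the indicator of a set.
It is therefore approached by finite unions of boxes $B\subseteq[0,1]^m$ with $0<|B|\le1/c$.
Take the martingale with final value $1_B(U_{\nu+1},\dots,U_N)/|B|$.
By \eqref{eq:close}, this value is at least $c$ with probability tending to $\int_B\prod_if(u_i)\dd u$.
This completes (a).

For (b) we need a continuous positive density $g$ on $[0,1]$ with $\int f\ln g>\gamma-\epsilon$.
Take continuous densities $g_k\to f$ almost everywhere and a small $\theta>0$.
By Fatou's lemma,
\[
  \liminf_k\int f\ln\bigl((1-\theta)g_k+\theta\bigr)\ge\gamma+\ln(1-\theta),
\]
so $g:=(1-\theta)g_k+\theta$ will do for large $k$.
Set $S_n:=\prod_{\nu<i\le n}g(U_i)$.
Since $\ln g$ is uniformly continuous, \eqref{eq:close} and the law of large numbers give
$m^{-1}\ln S_N\to\int f\ln g$ in probability.
This proves attainment in the first row.
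The same construction for $V_n$ and $f_\lab$ gives the second row, and the product gives the third.

The fourth row is the first one applied with the object space $\mathbf Z$ and a single dummy label.

\section{Proof of Theorem~\ref{thm:efficiency}}

We have
\[
  D_\con-\gamma=\sum_yq_y\int f_y\ln\frac{f_y}{f},
\]
which is the mutual information between $Y_n$ and $\tilde U_n$ for $n>\nu$.
It is nonnegative, and it is zero exactly when all $f_y$ agree almost everywhere.

For the lower bound set $\varphi(t):=(1+t)\ln(1+t)-t$, $t\ge-1$.
Then $\int g\ln g=\int\varphi(g-1)$ for each density $g$, and $\varphi(-q)=q\kappa(q)$.

\begin{lemma}\label{lem:super}
  Let $g$ and $h$ be nonincreasing functions on $(0,1)$ with integral $0$,
  belonging to $L^{1+\lambda}$ for some $\lambda>0$, and with $\inf g+\inf h\ge-1$.
  Then $\int\varphi(g+h)\ge\int\varphi(g)+\int\varphi(h)$.
\end{lemma}

\begin{proof}
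  Since $\varphi(0)=0$ and $\varphi''(t)=1/(1+t)$, we have pointwise
  \[
    \varphi(g+h)-\varphi(g)-\varphi(h)=\int_0^1\!\int_0^1\frac{gh}{1+ag+bh}\dd a\dd b.
  \]
  The sign of the integrand does not depend on $(a,b)$, and the left-hand side is integrable over $(0,1)$.
  So Fubini's theorem applies.
  For $a,b\in(0,1)$ the function $w:=1/(1+ag+bh)$ is positive and nondecreasing,
  and it suffices to show that $\int ghw\ge0$.

  Choose $s\in(0,1)$ such that $g\ge0$ on $(0,s)$ and $g\le0$ on $(s,1)$.
  Choose $t$ in the same way for $h$.
  If $s=t$, then $ghw\ge0$ almost everywhere.
  Otherwise we may assume $s<t$.
  On $(0,s)$ we have $ghw\ge0$.
  On $(s,1)$ the function $k:=-gw$ is nonnegative and nondecreasing,
  so that $(k-k(t))(-h)\ge0$ there. Therefore
  \[
    \int_s^1ghw=\int_s^1k\cdot(-h)\ge k(t)\int_s^1(-h)=k(t)\int_0^sh\ge0.\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:scale}
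  For $q\in(0,1)$ and $t\ge-1$, $\varphi(qt)\ge\varphi(-q)\varphi(t)$.
\end{lemma}

\begin{proof}
  For $x\in[0,1]$ we have $\varphi(-x)=\sum_{k\ge2}x^k/(k(k-1))$,
  and the weights $1/(k(k-1))$ sum to $1$.
  Both $q^k$ and $x^k$ are nonincreasing in $k$,
  so Chebyshev's sum inequality gives $\varphi(-qx)\ge\varphi(-q)\varphi(-x)$.
  The series also gives $\varphi(-q)\le q^2$.
  For $t\ge0$ this suffices, because
  \[
    \varphi(qt)=q^2t^2\int_0^1\frac{1-s}{1+sqt}\dd s
    \ge q^2t^2\int_0^1\frac{1-s}{1+st}\dd s=q^2\varphi(t).\qedhere
  \]
\end{proof}

The function $q_y(f_y-1)$ is nonincreasing, has integral $0$, and is at least $-q_y$.
Applying Lemma~\ref{lem:super} repeatedly, and then Lemma~\ref{lem:scale}, we get
\[
  \gamma=\int\varphi\Bigl(\sum_yq_y(f_y-1)\Bigr)
  \ge\sum_y\int\varphi\bigl(q_y(f_y-1)\bigr)
  \ge\sum_yq_y\kappa(q_y)\int f_y\ln f_y.
\]
As $\kappa$ is increasing, this is at least $\kappa(q)D_\con$.
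The bound for $\gamma+D_\lab$ follows from $\kappa(q)\le1$.

For sharpness take $\mathbf X=\{0,1\}$ and $p_y=q_y$ for all $y$.
In one class of probability $q$, let the object $1$ have probability $\eta$ before the change and $0$ after it.
Leave the other classes unchanged.
For the changed class, $f_y$ equals $1/(1-\eta)$ on $(0,1-\eta)$ and $0$ elsewhere. Hence
\[
  D=D_\con=-q\ln(1-\eta),
  \qquad
  \gamma=(1-\eta)\,\varphi\Bigl(\frac{q\eta}{1-\eta}\Bigr)+\eta\,\varphi(-q).
\]
As $\eta\to0$, $\gamma/D\to\varphi(-q)/q=\kappa(q)$.

\section{Proof of Proposition~\ref{prop:repair}}

Use the scores from the attainment part of Appendix~\ref{app:rate}.
As there, choose continuous positive densities $g_y$ and $h$ with
$\int f_y\ln g_y>\int f_y\ln f_y-\epsilon$ and $\int f_\lab\ln h>D_\lab-\epsilon$.
Split $[0,1]$ into consecutive intervals of lengths $p_1,p_2,\dots$.
Let $\hat y(v)$ be the number of the interval containing $v$,
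and set $g(u\mid v):=g_{\hat y(v)}(u)$.

Under label-conditional exchangeability, the first permutation model shows that $U_1,\dots,U_n$
are independent and uniform given $Y_1,\dots,Y_n,\tau'_1,\dots,\tau'_n$.
These conditioning variables determine $V_1,\dots,V_n$.
So $U_n$ is uniform given $U_1,\dots,U_{n-1},V_1,\dots,V_n$,
and $S$ is a martingale in the filtration generated by both streams.
The process $S'$ is a conformal martingale for the label sequence alone,
and so is a martingale in the filtration generated by the $V_n$ whenever the labels are exchangeable.
Under exchangeability all the p-values are independent and uniform \cite[Theorem~2]{concept}.
Since $g(u\mid v)h(v)$ is a density on $[0,1]^2$, the product $SS'$ is then a martingale.

The growth of $S'$ was shown in Appendix~\ref{app:rate}.
For $i>\nu$, the variable $\tilde V_i$ lies almost surely in the interior of interval number $Y_i$.
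So, by \eqref{eq:close}, the fraction of $i\in\{\nu+1,\dots,\nu+m\}$ with $\hat y(V_i)\ne Y_i$
tends to $0$ in probability.
The functions $\ln g_y$ are bounded and uniformly continuous, and therefore, in probability,
\[
  m^{-1}\ln S_{\nu+m}\to\sum_yq_y\int f_y\ln g_y>D_\con-\epsilon.
\]

\section{Proof of Theorem~\ref{thm:blind}}

The \emph{type class} of $z\in\mathbf Z^N$ is the set of its rearrangements.
There are at most $(N+1)^d$ type classes.
Each has probability at least $(N+1)^{-d}$ under the IID distribution with its own frequencies
\cite[Section~11.1]{cover}.
If $N_{x,y}$ and $N_y$ count the observations $(x,y)$ and the labels $y$ in $z$,
the size of its type class is $t(z)=t_\lab(z)t_\con(z)$, where
\[
  t_\lab(z):=\frac{N!}{\prod_yN_y!}\le|\mathbf Y|^N,
  \qquad
  t_\con(z):=\frac{\prod_yN_y!}{\prod_{x,y}N_{x,y}!}\le|\mathbf X|^N.
\]

Given the data $z$, the first $N$ p-values of either kind are uniformly distributed on a closed box.
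Let $g_z$ be their density.
The $n$th side of the box is the number of ties in \eqref{eq:U} or \eqref{eq:V} divided by the denominator.
By equivariance, identical observations always tie,
and for a label conformity measure so do observations with the same label.
Multiplying over $n$, we see that the value of $g_z$ on its box is at most
\begin{itemize}
\item $t(z)$ for \eqref{eq:V} with a conformity measure;
\item $t_\con(z)$ for \eqref{eq:U} with a label-conditional conformity measure;
\item $t_\lab(z)$ for \eqref{eq:V} with a label conformity measure.
\end{itemize}
Equality holds if $\alpha_i$ is a fixed injective function of $z_i$ (of $y_i$ in the last case).
With these scores and any weights $w(z)\ge0$ of sum at most $1$,
use the density $\sum_zw(z)g_z+1-\sum_zw(z)$ as the final value of a betting martingale.
We obtain a conformal martingale, a simple label-conditional conformal martingale,
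and a label conformal martingale whose final values on the data $z$ are, respectively, at least
\begin{equation}\label{eq:boxes}
  w(z)t(z),\qquad w(z)t_\con(z),\qquad w(z)t_\lab(z).
\end{equation}

\paragraph{Part (b).}
The average of $E$ over each type class is at most $(N+1)^d$.
So the weights $w(z):=E(z)(N+1)^{-2d}/t(z)$ sum to at most $1$.
The last two quantities in \eqref{eq:boxes} are at least
$E(z)|\mathbf Y|^{-N}(N+1)^{-2d}$ and $E(z)|\mathbf X|^{-N}(N+1)^{-2d}$.
Take the martingale with the larger bound as one factor and the constant $1$ as the other.

\paragraph{Part (a).}
Let $T$ be the type class in which every observation occurs $N/d$ times.
It has at least $d^N(N+1)^{-d}$ elements.
Put $b:=d/a=\max(|\mathbf X|,|\mathbf Y|)$ and $M:=b^N(N+1)^{d+4}$.
Draw $\zeta_1,\dots,\zeta_M$ independently and uniformly from $T$,
and let $w$ be their empirical distribution on $\mathbf Z^N$.
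We show that $w$ has both required properties with positive probability.
The first always holds, since on the support of $w$ the first quantity in \eqref{eq:boxes} is at least
$d^N(N+1)^{-d}/M=a^N(N+1)^{-2d-4}$.

Fix a label-conditional conformity measure or a label conformity measure.
Then $0\le g_z\le b^N$.
By the permutation models, the average of $g_z$ over $z\in T$ is $1$ almost everywhere.
The total variation distance in question is
\[
  \Delta:=\frac12\int\Bigl|\frac1M\sum_{j=1}^Mg_{\zeta_j}-1\Bigr|.
\]
The variance of $g_{\zeta_j}(u)$ is at most $b^N$ for almost all $u$,
so $\Expect\Delta\le\frac12\sqrt{b^N/M}\le1/(2N)$.
Changing one $\zeta_j$ changes $\Delta$ by at most $1/M$.
The bounded differences inequality \cite{mcdiarmid} thus gives
$\Prob(\Delta>\Expect\Delta+s)\le e^{-2Ms^2}$ for $s>0$, and so
\begin{equation}\label{eq:failure}
  \Prob(\Delta>1/N)\le\exp\Bigl(-\frac M{2N^2}\Bigr)\le\exp\bigl(-2b^{N+2}(N+1)^{d+1}\bigr),
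\end{equation}
where we used $N\ge4b^2$.

It remains to count the maps $z\mapsto g_z$ that can arise.
At step $n$, only the ordering of the scores, with ties, matters.
This is an ordering of at most $b$ items (the distinct objects with label $y_n$, or the labels),
which leaves at most $b^b$ possibilities.
By equivariance, it depends only on the sequence $(y_1,\dots,y_n)$ and the multiset of $z_1,\dots,z_n$.
Over all $n\le N$ there are at most $Nb^N(N+1)^d$ such arguments.
The two kinds of measures therefore give at most
\[
  2\,(b^b)^{Nb^N(N+1)^d}\le2\exp\bigl(b^{N+2}(N+1)^{d+1}\bigr)
\]
different maps.
By \eqref{eq:failure} and the union bound, with positive probability $\Delta\le1/N$ for all of them.

\end{document}
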